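# A short proof of global convergence for an interior point method with a quadratic barrier penalty function for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kato, Yabe and Yamashita proved that, for a fixed barrier parameter, the iterates of their primal-dual interior point method have accumulation points, all of which satisfy the shifted barrier KKT conditions. They assumed twice continuously differentiable data, bounded primal iterates, bounded and uniformly positive definite reduced Newton matrices, and commutative scalings that are bounded together with their inverses. We give a short, self-contained proof of this theorem for the same algorithm under the same assumptions. The proof also shows that the step sizes are bounded away from zero and that the residuals are square summable. One further estimate removes the boundedness assumption on the scalings.

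**Keyword.** Nonlinear semidefinite programming, Primal-dual interior point method, Shifted barrier KKT conditions, Global convergence

## 1 Introduction

This paper concerns the nonlinear semidefinite programming (SDP) problem

$$
\min_{x\in\mathbf R^n} f(x)\quad\text{s.t.}\quad g(x)=0,\quad X(x)\succeq0, \tag{1.1}
$$

where $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^p$ are twice continuously differentiable. Here $\mathbf S^p$ is the space of real symmetric $p\times p$ matrices, ordered by the positive semidefinite cone.

Several primal-dual interior point methods are available for this problem. Yamashita, Yabe and Harada [9] combined a nondifferentiable merit function with the commutative class of directions that Monteiro and Zhang [5] had studied for linear SDP. Kato, Yabe and Yamashita [4], building on Yamashita and Yabe [8], introduced a differentiable merit function and proved global convergence of the resulting line search method. Yamakawa and Yamashita [7] proved global convergence with another differentiable merit function, which extends that of Forsgren and Gill [3]. Arahata, Okuno and Takeda [1] obtained complexity bounds, in the absence of equality constraints, for a method based on gradient and negative curvature directions. The results of [1, 7] concern different algorithms, and we know of no proof of the main theorem of [4] other than the original one.

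That theorem, [4, Theorem 4.1], is reached through eight lemmas. The argument computes the full gradient of the merit function, characterizes its stationary points, and evaluates the directional derivative by a series of trace identities. It then argues twice by contradiction, first to bound the dual matrices and then to handle step sizes that may tend to zero. Our proof replaces these steps by three observations.

1. To first order, the merit function behaves as if the Newton step moved each eigenvalue of $XZ$ straight to the barrier parameter. Descent is therefore a scalar calculation.
2. A single chain of inequalities for the largest eigenvalue of $XZ$ keeps the dual matrix both bounded and away from the boundary.
3. The squared length of the direction is at most a constant times the predicted decrease. Hence the step sizes cannot tend to zero, and the theorem follows by summing the Armijo inequalities.

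The algorithm is that of [4]. So are the descent inequality in Lemma 3.1 (i), which we derive anew, and the use of arithmetic and geometric means in it. Simultaneous diagonalization is a standard tool for the commutative class [5], and the passage from a Taylor bound to a lower bound on backtracking steps is classical [2, 6]. No result of these works is assumed.

Section 2 recalls the optimality conditions. Section 3 describes the method and proves two lemmas on its merit function. Section 4 contains the convergence proof.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|(u,v,U)\|_*^2=\|u\|^2+\|v\|^2+\|U\|_F^2$. For square matrices, $\langle U,V\rangle=\operatorname{tr}(UV^T)$ and $U\circ V=(UV+VU)/2$. The extreme eigenvalues of a matrix with real spectrum are denoted by $\lambda_{\min}$ and $\lambda_{\max}$.

## 2 Optimality conditions

Let $w=(x,y,Z)\in\mathbf R^n\times\mathbf R^m\times\mathbf S^p$, and abbreviate $X(x)$ to $X$. The Lagrangian of (1.1) is $L(w)=f(x)-y^Tg(x)-\langle X,Z\rangle$, and

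$$
\nabla_xL(w)=\nabla f(x)-\nabla g(x)y-\mathcal A^*(x)Z .
$$

Here $\nabla g(x)$ has columns $\nabla g_i(x)$, and $\mathcal A^*(x)Z$ has components $\langle A_i(x),Z\rangle$, where $A_i(x)=\partial X(x)/\partial x_i$.

The barrier parameter $\mu>0$ is fixed throughout. The elements of the open set

$$
\mathcal W=\{w: X(x)\succ0,\ Z\succ0\}
$$

are called interior points. Put

$$
e=g(x)+\mu y,\qquad r(w)=\bigl(\nabla_xL(w),\ e,\ XZ-\mu I\bigr).
$$

A *shifted barrier KKT (SBKKT) point* is an interior point with $r(w)=0$.

The associated primal barrier penalty function is

$$
F_{BP}(x)=f(x)+\frac1{2\mu}\|g(x)\|^2-\mu\log\det X .
$$

Its gradient is $\nabla f+\mu^{-1}\nabla g\,g-\mu\mathcal A^*X^{-1}$, so that on $\mathcal W$

$$
\nabla_xL(w)=\nabla F_{BP}(x)-\frac1\mu\nabla g(x)e-\mathcal A^*(x)\bigl\{X^{-1}(XZ-\mu I)\bigr\}. \tag{2.1}
$$

## 3 How the method approaches an SBKKT point

This section presents the direction, the merit function and the line search of [4], in that order.

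### 3.1 Newton direction

At an interior point $w$, choose a nonsingular matrix $T$ for which

$$
\widetilde X=TXT^T\quad\text{and}\quad\widetilde Z=T^{-T}ZT^{-1}
$$

commute. One such choice is $T=X^{-1/2}$. For $\Delta w=(\Delta x,\Delta y,\Delta Z)$, write

$$
\Delta X=\sum_i\Delta x_iA_i(x),\qquad \Delta\widetilde X=T\Delta XT^T,\qquad \Delta\widetilde Z=T^{-T}\Delta ZT^{-1}.
$$

The Newton direction is defined by

$$
B\Delta x=-\nabla F_{BP}(x),\qquad B=G+H+\frac1\mu\nabla g(x)\nabla g(x)^T, \tag{3.1}
$$

$$
\nabla g(x)^T\Delta x+\mu\Delta y=-e, \tag{3.2}
$$

$$
\widetilde Z\circ\Delta\widetilde X+\widetilde X\circ\Delta\widetilde Z=\mu I-\widetilde X\circ\widetilde Z. \tag{3.3}
$$

The matrix $G$ is $\nabla_x^2L(w)$ or an approximation to it. The matrix $H$ has entries $H_{ij}=\langle\widetilde A_i,\mathcal L_{\widetilde X}^{-1}\mathcal L_{\widetilde Z}\widetilde A_j\rangle$, where $\widetilde A_i=TA_i(x)T^T$ and $\mathcal L_PU=P\circ U$. The particular forms of $G$ and $H$ play no role below.

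The operator $\mathcal L_{\widetilde X}$ is positive definite on $\mathbf S^p$. Hence, if $B$ is nonsingular, the three equations determine $\Delta x$, $\Delta y$ and $\Delta Z$ in turn. They are equations (3.5), (3.6) and (3.4) of [4]; equation (3.7) there is our (3.3) solved for $\Delta Z$.

### 3.2 Primal-dual merit function

For $w\in\mathcal W$, let $s_1,\dots,s_p>0$ be the eigenvalues of $XZ$, which is similar to $Z^{1/2}XZ^{1/2}$. Put $\sigma=\max_is_i$ and

$$
\begin{aligned}
q&=\operatorname{tr}\{(XZ-\mu I)^2\}=\sum_i(s_i-\mu)^2=\|Z^{1/2}XZ^{1/2}-\mu I\|_F^2,\\
h&=\frac1p\operatorname{tr}(XZ)+q,\\
d&=\{\det(XZ)\}^{1/p}.
\end{aligned}
$$

The arithmetic-geometric mean inequality gives $h\ge d$. For a fixed $\nu>0$, the merit function, called $F_{\ell2}$ in [4], is

$$
F(w)=F_{BP}(x)+\frac\nu2\|e\|^2+\nu\log\frac hd. \tag{3.4}
$$

It is twice continuously differentiable on $\mathcal W$, because $h$ and $d^p$ are polynomials in the entries of $XZ$ and are positive there. Let $D(F(w);\Delta w)$ denote its derivative in the direction $\Delta w$.

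The first lemma collects what we need from the Newton equations.

**Lemma 3.1.** *Let $w\in\mathcal W$, let $\widetilde X$ and $\widetilde Z$ commute, and let $\Delta w$ satisfy (3.1)–(3.3). Then*

(i) $D(F(w);\Delta w)\le-\Delta x^TB\Delta x-\nu\|e\|^2-\nu q/h$,

(ii) $\lambda_{\min}(\widetilde X)\|\Delta\widetilde Z\|_F\le\sqrt q+\lambda_{\max}(\widetilde Z)\|\Delta\widetilde X\|_F$.

**Proof.** Replacing $T$ by $QT$, with $Q$ orthogonal, conjugates (3.3) by $Q$ and changes neither assertion. We may therefore assume that $\widetilde X=\operatorname{diag}(\lambda_i)$ and $\widetilde Z=\operatorname{diag}(\tau_i)$, with $s_i=\lambda_i\tau_i$. Then (3.3) reads

$$
\frac{\tau_i+\tau_j}2\,\Delta\widetilde X_{ij}+\frac{\lambda_i+\lambda_j}2\,\Delta\widetilde Z_{ij}=(\mu-s_i)I_{ij}. \tag{3.5}
$$

The matrix on the right has norm $\sqrt q$, so (ii) follows from the triangle inequality.

For (i), let a dot denote the derivative at $t=0$ along $w+t\Delta w$. On this line, $q$, $h$ and $d$ can be computed from

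$$
M(t)=T\,X(x+t\Delta x)\,(Z+t\Delta Z)\,T^{-1}.
$$

We have $M(0)=\operatorname{diag}(s_i)$ and $\dot M=\Delta\widetilde X\widetilde Z+\widetilde X\Delta\widetilde Z$. Thus $\dot M_{ii}=\mu-s_i$ by (3.5).

The off-diagonal entries of $M(t)$ are $O(t)$. They do not enter $\operatorname{tr}M$, and they enter $\operatorname{tr}\{(M-\mu I)^2\}$ and $\det M$ only through products of two or more of them. We may thus differentiate as if $M(t)$ were diagonal, with $\dot s_i=\mu-s_i$. This gives

$$
\dot q=-2q,\qquad \dot h=\mu-h-q,\qquad \frac{\dot d}{d}=\frac\mu p\sum_i\frac1{s_i}-1\ \ge\ \frac\mu d-1\ \ge\ \frac\mu h-1,
$$

where the first inequality compares the arithmetic and geometric means of the numbers $1/s_i$. Hence $\dot h/h-\dot d/d\le-q/h$. Moreover, $\dot F_{BP}=-\Delta x^TB\Delta x$ by (3.1), and $\dot e=-e$ by (3.2). Differentiating (3.4) now yields (i). □

The second lemma does not involve the direction.

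**Lemma 3.2.** *For every compact set $\Omega\subset\mathbf R^n$ and every $c\in\mathbf R$, the set $\Gamma=\{w\in\mathcal W: x\in\Omega,\ F(w)\le c\}$ is compact.*

**Proof.** The function $F$ is the sum of the four terms

$$
f+\frac1{2\mu}\|g\|^2,\qquad-\mu\log\det X,\qquad\frac\nu2\|e\|^2,\qquad\nu\log\frac hd .
$$

On $\Gamma$, the first two are bounded below because $\Omega$ is compact, and the last two are nonnegative. Since $F\le c$, each term is also bounded above. Consequently $y$ is bounded and $\det X$ is bounded away from zero. As $X$ is bounded, so is $X^{-1}$.

The bound on the fourth term says that $h\le\kappa d$ for some constant $\kappa>0$. Therefore

$$
\frac\sigma p+(\sigma-\mu)^2\ \le\ h\ \le\ \kappa d\ \le\ \kappa\sigma. \tag{3.6}
$$

The inequality $(\sigma-\mu)^2\le\kappa\sigma$ confines $\sigma$ to a compact subinterval of $(0,\infty)$, and (3.6) also gives $d\ge\sigma/(p\kappa)$. It follows that $Z\preceq\sigma X^{-1}$ is bounded and that $\det Z=d^p/\det X$ is bounded away from zero.

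Thus $\Gamma$ is bounded and its closure lies in $\mathcal W$. Since $F$ is continuous on $\mathcal W$, the set $\Gamma$ is closed. □

### 3.3 Algorithm SDPLS

A subscript $k$ indicates a value at the $k$-th iteration. The first trial step is $\bar\alpha_k=\min\{1,\bar\alpha_{xk},\bar\alpha_{zk}\}$, where

$$
\bar\alpha_{xk}=\begin{cases}-\gamma/\lambda_{\min}(X_k^{-1}\Delta X_k)&\text{if }X(\cdot)\text{ is affine},\\ 1&\text{otherwise},\end{cases}
\qquad
\bar\alpha_{zk}=-\frac{\gamma}{\lambda_{\min}(Z_k^{-1}\Delta Z_k)},
$$

and $\gamma\in(0,1)$. As usual, a quotient is omitted from the minimum when its eigenvalue is nonnegative, since the boundary then imposes no restriction. This convention is implicit in [4]. For $0\le t\le\bar\alpha_k$ we have $Z_k+t\Delta Z_k\succeq(1-\gamma)Z_k\succ0$.

**Algorithm SDPLS** ([4])

**Step 0.** (Initialization) Take $w_0\in\mathcal W$ and $\gamma,\beta,\varepsilon_0\in(0,1)$. Let $k=0$.

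**Step 1.** (Direction) Choose $G_k$ and $T_k$, solve (3.1)–(3.3) for $\Delta w_k$, and put $\delta_k=-D(F(w_k);\Delta w_k)$.

**Step 2.** (Backtracking) Let $\alpha_k$ be the first number $t$ among $\bar\alpha_k,\beta\bar\alpha_k,\beta^2\bar\alpha_k,\dots$ for which

$$
X(x_k+t\Delta x_k)\succ0\quad\text{and}\quad F(w_k+t\Delta w_k)\le F(w_k)-\varepsilon_0t\delta_k. \tag{3.7}
$$

**Step 3.** (Update) Put $w_{k+1}=w_k+\alpha_k\Delta w_k$, increase $k$ by one, and go to Step 1. □

When $B_k$ is positive definite, Lemma 3.1 (i) gives $\delta_k\ge0$, and Step 2 terminates. Indeed, if $\delta_k>0$, then (3.7) holds for all small $t>0$. If $\delta_k=0$, then Lemma 3.1 and (3.2) give $\Delta w_k=0$, and the first trial is accepted.

In [4] the iteration stops once $\|r(w_k)\|_*\le M_c\mu$ for a given $M_c>0$, and the convergence theorem concerns infinite sequences. We have omitted this test, so our analysis covers every infinite sequence generated with or without it.

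## 4 Global convergence

We work under the hypotheses of [4].

**Assumptions**

(A1) The functions $f$, $g$ and $X$ are of class $C^2$.

(A2) All $x_k$ belong to a compact set $\Omega\subset\mathbf R^n$.

(A3) There is $\vartheta>0$ with $v^TB_kv\ge\vartheta\|v\|^2$ for all $k$ and $v$, and $\{G_k+H_k\}$ is bounded.

(A4) For every $k$, the matrices $\widetilde X_k$ and $\widetilde Z_k$ commute. The sequences $\{T_k\}$ and $\{T_k^{-1}\}$ are bounded.

By (A1)–(A3), the sequence $\{B_k\}$ is bounded. The first assertion of the following theorem is [4, Theorem 4.1].

**Theorem 4.1.** *Let $\{w_k\}$ be an infinite sequence generated by Algorithm SDPLS under (A1)–(A4). Then $\{w_k\}$ has an accumulation point, and each of its accumulation points is an SBKKT point. Moreover,*

$$
\inf_k\alpha_k>0\qquad\text{and}\qquad\sum_{k=0}^\infty\|r(w_k)\|_*^2<\infty .
$$

**Proof.** Since $\delta_k\ge0$, the values $F(w_k)$ do not increase. All iterates therefore lie in the compact set $\Gamma\subset\mathcal W$ of Lemma 3.2 with $c=F(w_0)$. In particular, every continuous function on $\mathcal W$ is bounded along $\{w_k\}$. All constants below are independent of $k$.

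*Size of the direction and the residual.* Lemma 3.1 (i), (A3) and the boundedness of $h_k$ show that

$$
\|\Delta x_k\|+\|e_k\|+\sqrt{q_k}=O(\sqrt{\delta_k}). \tag{4.1}
$$

The same bound then holds for

- $\Delta y_k$, by (3.2);
- $\Delta Z_k$, by Lemma 3.1 (ii) and (A4);
- $X_kZ_k-\mu I=Z_k^{-1/2}(Z_k^{1/2}X_kZ_k^{1/2}-\mu I)Z_k^{1/2}$, whose middle factor has norm $\sqrt{q_k}$;
- $\nabla_xL(w_k)$, by (2.1) and $\nabla F_{BP}(x_k)=-B_k\Delta x_k$.

Hence there is a constant $C>0$ such that

$$
\|\Delta w_k\|_*^2\le C\delta_k,\qquad\|r(w_k)\|_*^2\le C\delta_k. \tag{4.2}
$$

*Size of the step.* Since $\delta_k\le\|\nabla F(w_k)\|_*\|\Delta w_k\|_*$, the first inequality of (4.2) shows that $\{\Delta w_k\}$ is bounded. So are $X_k^{-1}\Delta X_k$ and $Z_k^{-1}\Delta Z_k$, and thus $\inf_k\bar\alpha_k>0$.

Take a compact neighborhood $N\subset\mathcal W$ of $\Gamma$, and let $K$ bound the operator norm of $\nabla^2F$ on $N$. Choose $t_0\in(0,\inf_k\bar\alpha_k]$ so small that $KCt_0\le2(1-\varepsilon_0)$ and that $w_k+t\Delta w_k\in N$ for all $k$ and all $t\in[0,t_0]$. For such $t$, Taylor's theorem and (4.2) give

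$$
F(w_k+t\Delta w_k)\le F(w_k)-t\delta_k+\tfrac12KCt^2\delta_k\le F(w_k)-\varepsilon_0t\delta_k .
$$

Every $t\in(0,t_0]$ therefore satisfies both conditions in (3.7), and so $\alpha_k\ge\beta t_0$.

*Summation.* Adding the inequalities (3.7) with $t=\alpha_k$ and using (4.2), we obtain

$$
\sum_{k=0}^\infty\|r(w_k)\|_*^2\le C\sum_{k=0}^\infty\delta_k\le\frac{C}{\varepsilon_0\beta t_0}\Bigl(F(w_0)-\min_\Gamma F\Bigr)<\infty .
$$

Thus $r(w_k)\to0$. Because $\Gamma$ is a compact subset of $\mathcal W$, accumulation points exist and are interior points. By continuity, $r$ vanishes at each of them. □

This completes the proof of the theorem of [4]. The next result is a supplement to it.

**Proposition 4.1.** *Theorem 4.1 remains true if (A4) is weakened to the requirement that $\widetilde X_k$ and $\widetilde Z_k$ commute for every $k$.*

**Proof.** The bounds on $T_k$ and $T_k^{-1}$ were used only to deduce $\Delta Z_k=O(\sqrt{\delta_k})$ from (4.1). We derive this without them. In the diagonal coordinates of (3.5), put

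$$
U_{ij}=\frac{\Delta\widetilde X_{ij}}{\sqrt{\lambda_i\lambda_j}},\qquad V_{ij}=\sqrt{\lambda_i\lambda_j}\,\Delta\widetilde Z_{ij}.
$$

Multiplying (3.5) by $2\sqrt{\lambda_i\lambda_j}/(\lambda_i+\lambda_j)$ gives

$$
\frac{\lambda_js_i+\lambda_is_j}{\lambda_i+\lambda_j}\,U_{ij}+V_{ij}=(\mu-s_i)I_{ij}.
$$

The fraction is a weighted mean of $s_i$ and $s_j$, so $\|V\|_F\le\sqrt q+\sigma\|U\|_F$. The matrices $\widetilde X\Delta\widetilde Z$ and $\widetilde X^{-1}\Delta\widetilde X$ are similar to $X\Delta Z$ and $X^{-1}\Delta X$, respectively. Hence $\|V\|_F^2=\operatorname{tr}\{(X\Delta Z)^2\}$ and $\|U\|_F^2=\operatorname{tr}\{(X^{-1}\Delta X)^2\}$, and the inequality becomes

$$
\|X^{1/2}\Delta ZX^{1/2}\|_F\le\sqrt q+\sigma\|X^{-1/2}\Delta XX^{-1/2}\|_F .
$$

Since $X_k$, $X_k^{-1}$, $\sigma_k$ and $A_i(x_k)$ are bounded, (4.1) gives $\Delta Z_k=O(\sqrt{\delta_k})$. □

## 5 Concluding remarks

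We have obtained the convergence theorem of Kato, Yabe and Yamashita from the entrywise Newton equation (3.5), the chain of inequalities (3.6), and one application of Taylor's theorem. The proof needs no formula for $\nabla F$, no description of the stationary points of $F$, and no argument by contradiction.

Under (A1)–(A3) and any commutative scaling, the step sizes stay away from zero and the residuals are square summable. In particular, the stopping test of [4] is met after finitely many iterations. The constants depend on $\mu$ and on the compact set $\Gamma$, and we make no claim about their behavior as $\mu\to0$.

## References

[1] Arahata, S., Okuno, T., Takeda, A.: Complexity analysis of interior-point methods for second-order stationary points of nonlinear semidefinite optimization problems. arXiv:2103.14320 (2021)

[2] Armijo, L.: Minimization of functions having Lipschitz continuous first partial derivatives. Pacific Journal of Mathematics **16**, 1–3 (1966)

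[3] Forsgren, A., Gill, P.E.: Primal-dual interior methods for nonconvex nonlinear programming. SIAM Journal on Optimization **8**, 1132–1152 (1998)

[4] Kato, A., Yabe, H., Yamashita, H.: An interior point method with a primal-dual quadratic barrier penalty function for nonlinear semidefinite programming. Journal of Computational and Applied Mathematics **275**, 148–161 (2015). Numbered statements and equations are cited from the preprint revised June 1, 2012, https://optimization-online.org/2013/02/3766/

[5] Monteiro, R.D.C., Zhang, Y.: A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. Mathematical Programming **81**, 281–299 (1998)

[6] Nocedal, J., Wright, S.J.: Numerical Optimization (Second Edition). Springer, New York (2006)

[7] Yamakawa, Y., Yamashita, N.: A differentiable merit function for the shifted perturbed Karush-Kuhn-Tucker conditions of the nonlinear semidefinite programming. Pacific Journal of Optimization **11**, 557–579 (2015)

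[8] Yamashita, H., Yabe, H.: An interior point method with a primal-dual quadratic barrier penalty function for nonlinear optimization. SIAM Journal on Optimization **14**, 479–499 (2003)

[9] Yamashita, H., Yabe, H., Harada, K.: A primal-dual interior point method for nonlinear semidefinite programming. Mathematical Programming **135**, 89–121 (2012)
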